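# How Many Groups Can a Regression Discontinuity Design Adjust For? Sharp Thresholds at $n$ and $n\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study regression discontinuity designs in which $n$ units belong to $K$ heterogeneous groups of arbitrary, unknown sizes. For two groups, Großbölting (2026) shows that stratifying gives lower worst-case MSE than pooling. I show that the entire gain can be kept whenever $K=o(n)$, for every kernel and every order of smoothness, and I determine what any procedure can achieve with more groups. Pooling bias has a level part and a slope part. Between $n$ and $n\log n$ groups, the slope part can still be removed, but the level part and the extra variance of pooling cannot. Beyond $n\log n$ groups, the group labels have no first-order minimax value. In each phase I characterize the exact asymptotic length of the shortest equal-tailed honest confidence interval, and the minimax MSE up to a factor of $0.8$. Under second-order smoothness the three phases are strictly distinct.

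**Keywords:** RD Designs, Many Groups, Pooling Bias, Stratification, Honest Inference, Minimax Bounds

**JEL Codes:** C14, C21

## 1 Introduction

In a sharp regression discontinuity (RD) design, treatment switches on when a running variable crosses a cutoff, and its effect is read off the jump in the mean outcome. Suppose the population consists of groups whose outcomes differ and whose shares move with the running variable. The pooled regression function then inherits curvature from the shares. Großbölting (2026) calls the resulting error *pooling bias*.

His main result, Theorem 6, concerns two groups. It states that a weighted average of within-group RD estimates has lower asymptotic worst-case MSE than the pooled estimate, provided the ratio of two bandwidths lies in a kernel-specific interval.

Groups such as schools, employers or villages are often numerous and small. Within-group RD estimation then breaks down. A local linear estimator uses about $n^{4/5}$ observations, so once $K$ exceeds that order, most groups have no observation in the estimation window. This leaves open whether pooling bias can be removed in some other way.

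This paper gives an answer in three parts.

1. If $K=o(n)$, an augmented stratified estimator attains the two-group bias and variance bounds. It strictly improves on the pooled estimator for every kernel. No group needs a minimum share, and no bandwidth ratio has to be chosen. The condition $K=o(n)$ is also necessary for any procedure to match the best two-group confidence interval.
2. If $n\ll K\ll n\log n$, the bias caused by differences in group *levels* is unavoidable, and so is the variance they cause. The bias caused by differences in group *slopes* can still be removed.
3. If $K\gg n\log n$, the shortest honest interval can be attained without the labels.

The convergence rate is the same in all three phases. The constant changes, and I characterize it exactly.

**Related Literature.** Most work on covariates in RD designs concerns variance under pointwise asymptotics (Calonico et al. 2019; Frölich and Huber 2019; Kreiss and Rothe 2023; Ma et al. 2026). Noack et al. (2026) subtract an estimated function of the covariates from the outcome. They show that a consistent first stage suffices for the best variance in that class. My first estimator builds on this idea and has the familiar form of a fitted value plus a smoothed residual, which Kato (2024) also uses in RD designs. Subtracting a function of the group alone leaves the slope part of pooling bias unchanged, so I subtract a polynomial for each group and side.

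The worst-case approach follows Armstrong and Kolesár (2018, 2020). The duality between optimal kernels and hardest one-dimensional subproblems is due to Donoho (1994). The decomposition of pooling bias and the idea of a common parameter space are from Großbölting (2026).

The scale $n\log n$ is known from inference on large alphabets (Valiant and Valiant 2011). My second estimator adapts the smoothed Good–Toulmin weights of Orlitsky et al. (2016), and my last lower bound uses moment matching as in Wu and Yang (2019). For average treatment effects with a discrete confounder, $n\log n$ is the threshold for consistency: Zeng et al. (2024) prove the lower bound, and Tan and Syrgkanis (2026) report a matching estimator. In an RD design the pooled estimator is rate optimal for every $K$. The lower bounds here must therefore hide the labels without losing any constant factor.

## 2 Setup and Motivation

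The data $(Y_i,X_i,Z_i)$, $i\le n$, are i.i.d. The running variable $X_i$ has a fixed, continuous, positive density $f$ on $[-\rho,\rho]$, and $f_0:=f(0)$. Units with $X_i\ge0$ are treated. The label $Z_i$ takes at most $K=K_n\ge2$ values. Write

$$g_z(x)=P(Z_i=z\mid X_i=x),\qquad \mu(x,z)=E[Y_i\mid X_i=x,Z_i=z],\qquad e_i=Y_i-\mu(X_i,Z_i).$$

Let $\mu_{\pm,j}(z)=\partial_x^j\mu(0\pm,z)$ and $\tau_z=\mu_{+,0}(z)-\mu_{-,0}(z)$. The parameter of interest is $\tau=\sum_zg_z(0)\tau_z$. It is the jump of the pooled regression function $\bar\mu(x)=\sum_zg_z(x)\mu(x,z)$.

Fix an integer $p\ge1$ and set $h=n^{-1/(2p+1)}$, so that $h^p=(nh)^{-1/2}$. I call a function *smooth* if its derivative of order $p-1$ is Lipschitz. *Piecewise* means separately on each side of zero. Bounds on $p$-th derivatives hold almost everywhere. I write $[\phi]=\phi(0+)-\phi(0-)$, use $\int_\pm$ for integrals over the two half-lines, and let $\operatorname{osc}_z$ denote the maximum minus the minimum over groups. Inside a function, a constant with subscript $\pm$ takes the value for the side on which the argument lies.

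**Definition 1 (Common Parameter Space).** Fix positive constants $M,\sigma,\delta$, $L_1,\dots,L_p$ and $A_j,D_j$ for $0\le j<p$. Fix also $\bar C\ge2\sigma+2\sum_j(A_j+D_j)$. The class $\mathcal P_K$ consists of the laws that satisfy the following conditions.

1. Each $\mu(\cdot,z)$ is piecewise smooth with $|\partial_x^p\mu|\le M$.
2. Each $g_z$ is smooth, $\frac12\sum_z|g_z^{(p)}(x)|\le L_p$, and $\frac12\sum_z|g_z^{(j)}(0)|\le L_j$ for $1\le j<p$.
3. For $0\le j<p$, $\operatorname{osc}_z\mu_{-,j}\le A_j$ and $\operatorname{osc}_z(\mu_{+,j}-\mu_{-,j})\le D_j$.
4. $E[e_i^2\mid X_i,Z_i]\le\sigma^2$, $E[|e_i|^{2+\delta}\mid X_i,Z_i]\le\bar C^{2+\delta}$, and $|\mu_{\pm,j}(z)|\le\bar C$ for $j<p$.

For $K=2$, conditions 1–3 are those of Großbölting (2026), with $A_0=C_{\Delta m}$ and $D_0=C_{\Delta\tau}$, except that I impose the lower-order bounds only at the cutoff. The constant $\bar C$ keeps the unconditional MSE finite and enters none of the limits below.

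**Kernels and Weights.** An *RD kernel* is a bounded, compactly supported $w$ with $\int wQ=[Q]$ for all piecewise polynomials $Q$ of degree less than $p$. An *interior kernel* $v$ instead satisfies $\int vQ=Q(0)$ for all polynomials of degree less than $p$. Bandwidth constants are absorbed into $w$ and $v$.

Appendix A defines the corresponding sample weights $w_i\approx w(X_i/h)/(nhf_0)$ and $v_i$. Local polynomial weights of order at least $p-1$ are a special case. All estimators of $\tau$ below are clipped to $[-2\bar C,2\bar C]$.

**Pooled Estimator.** This is $\hat\tau_P=\sum_iw_iY_i$.

**Pilot Fits.** The other two estimators use a sequence $b\to0$ and $m=\lceil b^{-2p}\rceil$. They reserve $n_0=\lceil bn\rceil$ observations as a pilot sample. Their sums over $i$ run over the remaining observations, which form the main sample.

A *fit* for group $z$ takes $m$ pilot observations from that group with $|X_i|\le b$ and regresses $Y_i$ on $S(X_i/b)$, where

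$$S(u)=\big(u^j\mathbb 1\{u\ge0\},\ u^j\mathbb 1\{u<0\}\big)_{0\le j<p}.$$

The fit *succeeds* if the smallest eigenvalue of $m^{-1}\sum SS^\top$ is at least $b$. It then returns the implied derivative estimates $\hat\mu_{\pm,j}(z)$, clipped to $[-\bar C,\bar C]$. Otherwise it returns zeros. Let $\hat\mu(x,z)=\sum_{j<p}\hat\mu_{\pm,j}(z)x^j/j!$, and let $\hat\tau_z$ be its jump.

**Augmented Stratified Estimator.** Take $b=(K/n)^{1/(2p+3)}$. Fit each group on its first $m$ eligible pilot observations, if it has that many. Let $F$ be the set of groups whose fit succeeds. Every other group borrows the fit of the first group in $F$, or zeros if $F$ is empty. Let $w_i^\circ$ be weights of shape $w$ at the narrower bandwidth $h\sqrt b$. Define

$$\hat\tau_S=\sum_i\Big\{v_i\hat\tau_{Z_i}+\big(w_i\mathbb 1\{Z_i\in F\}+w_i^\circ\mathbb 1\{Z_i\notin F\}\big)\big(Y_i-\hat\mu(X_i,Z_i)\big)\Big\}.\tag{1}$$

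The unfitted groups have a vanishing total share, yet they may carry all the curvature in the shares. The narrow bandwidth removes their bias, and their small share makes the added variance negligible.

**Slope-Corrected Estimator.** Take

$$b=\max\Big\{\Big(\frac K{n\log n}\Big)^{1/(7p+2)},\ \frac1{\log\log n}\Big\},\qquad \nu=\frac{\log n}{40m},\qquad q_k=\frac{2\,k!\,(-4\nu)^k}{(2k+2)!}.$$

From the pilot sample form $m$ disjoint batches whose sizes are independent Poisson variables with mean $n_1=n_0/(2m)$. Let $N_{z,a}$ count the observations in batch $a$ that belong to group $z$ and have $|X_i|\le b$. Put

$$\Omega_z=\prod_{a=1}^m(1-q_{N_{z,a}}).$$

Fit group $z$ on its first such observation in each batch. If a batch has none, then $\Omega_z=0$ and no fit is needed.

Let $\hat g_z^{(l)}$ be the $l$-th derivative at zero of the least squares polynomial of degree $p-1$ fitted to $\mathbb 1\{Z_i=z\}$, using the main observations with $|X_i|\le b$. With $\beta_\pm=\int_\pm w(u)u^p\,du/p!$, define

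$$\hat c_\pm=\sum_{j=1}^{p-1}\binom pj\sum_z\hat g_z^{(p-j)}\,\Omega_z\,\hat\mu_{\pm,j}(z),\qquad \hat\tau_C=\sum_iw_iY_i-h^p(\beta_+\hat c_++\beta_-\hat c_-).\tag{2}$$

Before it is used, $(\hat c_+,\hat c_-)$ is projected on the compact convex set $\mathcal G$ defined below. It is set to zero if the batches exhaust the pilot sample.

### 2.1 Two Kinds of Pooling Bias

Put $A_-=A_0$, $A_+=A_0+D_0$, and

$$M_\pm=M+A_\pm L_p,\qquad s_\pm^2=\sigma^2+A_\pm^2/4.$$

If $\sum_za_z=0$, then $|\sum_za_zy_z|\le\frac12\sum_z|a_z|\cdot\operatorname{osc}_zy_z$. Leibniz's rule therefore gives, uniformly over $\mathcal P_K$ and $K$,

$$|\bar\mu^{(p)}(x)-c_\pm|\le M_\pm+O(|x|),\qquad c_\pm:=\sum_{j=1}^{p-1}\binom pj\sum_zg_z^{(p-j)}(0)\,\mu_{\pm,j}(z).\tag{3}$$

The pair $(c_+,c_-)$ lies in $\mathcal G=\{|c_-|\le G_A,\ |c_+-c_-|\le G_D\}$, where

$$G_A=\sum_{j=1}^{p-1}\binom pjA_jL_{p-j},\qquad G_D=\sum_{j=1}^{p-1}\binom pjD_jL_{p-j}.$$

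The *level* part of pooling bias raises $M$ to $M_\pm$. It can oscillate inside the estimation window, so removing it requires knowing the levels of individual groups. The *slope* part consists of just the two numbers $c_\pm$. These are averages over groups, and they can be learned even when almost no group can.

For example, take $p=2$ and local linear regression with the uniform kernel and bandwidth $h$. With $v(u)=\operatorname{sign}(u)w(u)/2$, the results below give the following worst-case constants.

| Estimator | Range of $K$ | Bias $\times\,12/h^2$ | Variance $\times\,nhf_0$ |
|---|---|---|---|
| $\hat\tau_S$ | $o(n)$ | $2M+D_0L_2$ | $8\sigma^2+D_0^2/2$ |
| $\hat\tau_C$ | $o(n\log n)$ | $2M+D_0L_2+2A_0L_2$ | $8\sigma^2+A_-^2+A_+^2$ |
| $\hat\tau_P$ | any | $2M+D_0L_2+2A_0L_2+2D_1L_1$ | $8\sigma^2+A_-^2+A_+^2$ |

## 3 General Results

I use two criteria. The first is the normalized worst-case MSE,

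$$\mathcal R_n(\hat\tau)=h^{-2p}\sup_{P\in\mathcal P_K}E_P(\hat\tau-\tau)^2.$$

For the second, fix $\alpha\in(0,1)$ and let $t_\alpha=\Phi^{-1}(1-\alpha/2)$. Call $\ell$ an *honest half-length* for $\hat\tau$ if, for each sign,

$$\limsup_n\sup_{P\in\mathcal P_K}P\big(\pm(\hat\tau-\tau)>\ell h^p\big)\le\alpha/2.$$

Then $\hat\tau\pm\ell h^p$ is an equal-tailed, fixed-length honest interval. An estimator *attains* $(B,V)$ if $\limsup_n\mathcal R_n\le B^2+V$ and, for each $\alpha$, every $\ell>B+t_\alpha\sqrt V$ is an honest half-length.

For a kernel $w$, let

$$\tilde w(t)=\int_t^\infty w(u)\frac{(u-t)^{p-1}}{(p-1)!}du\quad(t>0),\qquad \tilde w(t)=-\int_{-\infty}^tw(u)\frac{(u-t)^{p-1}}{(p-1)!}du\quad(t<0),$$

and define $\tilde v$ likewise. Taylor's formula gives $\int w\phi-[\phi]=\int\tilde w\phi^{(p)}$, and in particular $\beta_\pm=\int_\pm\tilde w$. The three sets of constants are

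$$\begin{aligned}
B_1&=M\|\tilde w\|_1+D_0L_p\|\tilde v\|_1, & V_1&=f_0^{-1}\big(\sigma^2\|w\|_2^2+\tfrac14D_0^2\|v\|_2^2\big),\\
B_2&=\textstyle\sum_\pm M_\pm\int_\pm|\tilde w|, & V_2&=f_0^{-1}\textstyle\sum_\pm s_\pm^2\int_\pm w^2,\\
B_3&=B_2+G_A|\beta_++\beta_-|+G_D|\beta_+|, & V_3&=V_2.
\end{aligned}$$

Some lower bounds require $\rho\le\rho_0$. The constant $\rho_0>0$ depends only on the constants in Definition 1 and is given in Appendix F. It ensures that designs with the largest permitted slopes have valid probabilities on all of $[-\rho,\rho]$.

### 3.1 Pooled Estimation

**Proposition 1 (Pooled Estimator).** *For every sequence $K$, $\hat\tau_P$ attains $(B_3,V_3)$, and $\liminf_n\mathcal R_n(\hat\tau_P)\ge B_2^2+V_2$. If $K\ge2^p$ and $\rho\le\rho_0$, then $\mathcal R_n(\hat\tau_P)\to B_3^2+V_3$.*

*Proof.* See Appendices A and F. □

### 3.2 Adjusted Estimation

**Proposition 2 (Augmented Stratified Estimator).** *If $K=o(n)$, then $\hat\tau_S$ attains $(B_1,V_1)$ for every $w$ and $v$.*

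*Proof.* See Appendix C. □

When $w$ and $v$ come from local polynomial regressions, $B_1$ is the bias constant in Proposition 3 of Großbölting (2026), and $V_1$ is the worst case of the variance in his Theorem 2. Going from two groups to $o(n)$ groups thus costs nothing to first order.

**Proposition 3 (Slope-Corrected Estimator).** *If $K=o(n\log n)$, then $\hat\tau_C$ attains $(B_2,V_2)$ for every $w$.*

*Proof.* See Appendix D. □

### 3.3 Estimator Comparison

**Theorem 4 (Worst-Case MSE Comparison with Many Groups).** *Let $p\ge1$ and let $w$ be any RD kernel.*

*(a) Let $K=o(n)$. Take $v(u)=w(u)\mathbb 1\{u\ge0\}$ or, if $w$ is odd, $v(u)=\operatorname{sign}(u)w(u)/2$. Then*

$$B_2-B_1=A_0L_p\|\tilde w\|_1,\qquad V_2-V_1\ge\frac{A_0^2\|w\|_2^2}{4f_0},\qquad \limsup_n\mathcal R_n(\hat\tau_S)<\liminf_n\mathcal R_n(\hat\tau_P).$$

*(b) Let $K=o(n\log n)$. Then $\limsup_n\mathcal R_n(\hat\tau_C)\le\liminf_n\mathcal R_n(\hat\tau_P)$. The inequality is strict if $p\ge2$, $\beta_+\ne0$, $K\ge2^p$ and $\rho\le\rho_0$.*

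*Proof.* See Appendix H. □

**Remark 1 (Relation to the Two-Group Result).** The lower bound on pooled risk in (a) uses two groups with parallel regression functions. The comparison therefore also holds when the heterogeneity bounds are imposed at every $x$, as in Großbölting (2026).

With the second choice of $v$, the variance gain also holds design by design. By (7) and (9) below, it equals

$$\frac{\|w\|_2^2}{4f_0}\operatorname{Var}\big(\mu_{+,0}(Z_i)+\mu_{-,0}(Z_i)\mid X_i=0\big)+o(1).$$

This matches the gain from the optimal adjustment of Noack et al. (2026).

### 3.4 Optimality and Sharp Thresholds

Let $\mathcal R_n^*$ be the infimum of $\mathcal R_n$ over all estimators, and let $\ell^*$ be the infimum of honest half-lengths over all sequences of estimators. Estimators may be nonlinear or randomized, and may use $f$ and all the constants. Taking infima over kernels, define

$$\omega_j(t)=\inf\big(B_j+t\sqrt{V_j}\big),\qquad R_j=\inf\big(B_j^2+V_j\big).$$

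Say that the problem is *in phase $j$* if $\ell^*=\omega_j(t_\alpha)$ for every $\alpha$ and

$$0.8\,R_j\le\liminf_n\mathcal R_n^*\le\limsup_n\mathcal R_n^*\le R_j.$$

**Theorem 5 (Three Phases).**

*(a) The problem is in phase 1 if and only if $K=o(n)$.*

*(b) If $K/n\to\infty$ and $K=o(n\log n)$, the problem is in phase 2.*

*(c) Let $\rho\le\rho_0$. If $K/(n\log n)\to\infty$, the problem is in phase 3. If estimators may not use the labels, it is in phase 3 for every $K\ge2^{p+1}$.*

*(d) For all $t>0$, $0<\omega_1(t)<\omega_2(t)\le\omega_3(t)$. The last inequality is an equality for $p=1$ and is strict for $p=2$. The same relations hold for $R_1,R_2,R_3$.*

*Proof.* See Appendix H. □

In phases 1, 2 and 3, the estimators $\hat\tau_S$, $\hat\tau_C$ and $\hat\tau_P$, respectively, come arbitrarily close to the shortest interval once the kernels are optimized.

## 4 Implementation

Replacing each kernel $k$ by $a^{-1}k(\cdot/a)$ multiplies $B_j$ by $a^p$ and $V_j$ by $1/a$. For given kernel shapes, the bandwidth that minimizes the MSE bound is therefore $\{V_j/(2pB_j^2n)\}^{1/(2p+1)}$. The same scaling gives

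$$\omega_j(t)=t^{2p/(2p+1)}\omega_j(1),\qquad R_j=\frac{\omega_j(\sqrt{2p})^2}{2p+1}.\tag{4}$$

For the second identity, note that $(B+t\sqrt V)^2\le(1+t^2)(B^2+V)$, with equality at the optimal bandwidth when $t=\sqrt{2p}$.

The estimator $\hat\tau_S$ needs only least squares fits. The weights $\Omega_z$ in $\hat\tau_C$ can be large and of either sign, and the guarantee for that estimator takes hold slowly. Its purpose is to locate the second threshold. The tuning sequences of both estimators were chosen to keep the proofs short, and I make no finite-sample claim for them.

## 5 Conclusion

Stratification keeps its full advantage over pooling exactly when the number of groups is of smaller order than the sample size. Under second-order smoothness, part of the advantage survives for a further logarithmic factor, and none survives beyond it.

Three questions remain open. I have not determined the constants when $K$ is exactly of order $n$ or $n\log n$. The minimax MSE, unlike the interval length, is determined only up to the factor $0.8$. Finally, strict separation of phases 2 and 3 is proved only for $p=2$.

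## References

Armstrong, T. B. and M. Kolesár (2018). "Optimal Inference in a Class of Regression Models". *Econometrica* 86, 655–683.

Armstrong, T. B. and M. Kolesár (2020). "Simple and Honest Confidence Intervals in Nonparametric Regression". *Quantitative Economics* 11, 1–39.

Calonico, S., M. D. Cattaneo, M. H. Farrell, and R. Titiunik (2019). "Regression Discontinuity Designs Using Covariates". *Review of Economics and Statistics* 101, 442–451.

Donoho, D. L. (1994). "Statistical Estimation and Optimal Recovery". *Annals of Statistics* 22, 238–270.

Donoho, D. L., R. C. Liu, and B. MacGibbon (1990). "Minimax Risk over Hyperrectangles, and Implications". *Annals of Statistics* 18, 1416–1437.

Frölich, M. and M. Huber (2019). "Including Covariates in the Regression Discontinuity Design". *Journal of Business & Economic Statistics* 37, 736–748.

Großbölting, T. (2026). "Heterogeneous Groups and Covariate Adjustment in Regression Discontinuity Designs". Working paper, Universität Mannheim, version of March 26.

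Kato, M. (2024). "A Note on Doubly Robust Estimator in Regression Discontinuity Designs". arXiv:2411.07978.

Kreiss, A. and C. Rothe (2023). "Inference in Regression Discontinuity Designs with High-Dimensional Covariates". *Econometrics Journal* 26, 105–123.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Ma, J., Y. Sasaki, and Z. Yu (2026). "Generic Covariate Adjustment for Regression Discontinuity Designs". arXiv:2609.29249.

Noack, C., T. Olma, and C. Rothe (2026). "Flexible Covariate Adjustments in Regression Discontinuity Designs". arXiv:2107.07942, first version 2021.

Orlitsky, A., A. T. Suresh, and Y. Wu (2016). "Optimal Prediction of the Number of Unseen Species". *PNAS* 113, 13283–13288.

Tan, J. and V. Syrgkanis (2026). "CausalSmith: A Formally Grounded, Self-Improving Agentic Framework for Automated Research in Causal Inference". arXiv:2607.22511.

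Valiant, G. and P. Valiant (2011). "Estimating the Unseen: An $n/\log(n)$-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs". *Proceedings of STOC*, 685–694.

Wu, Y. and P. Yang (2019). "Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen". *Annals of Statistics* 47, 857–883.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). "Causal Inference with High-Dimensional Discrete Covariates". arXiv:2405.00118.

# Appendix

**Notation.** Statements hold for all large $n$. In Appendices A–D, constants $C$ and remainder terms are uniform over $\mathcal P_K$, and $\mathbf X$ collects the running variables of the main sample. I use without comment that $\sum_z|g_z^{(l)}(x)|\le C$ for $l\le p$, and hence that $\sum_z|g_z^{(l)}(x)-g_z^{(l)}(0)|\le C|x|$ for $l<p$.

## A Weights and the Pooled Estimator

Let $w$ be supported in $[-T,T]$ and let $n^{-1/2}\le h'\le h$. Weights $w_i=w_i(\mathbf X)$ have *shape $w$ and bandwidth $h'$* if two conditions hold on an $\mathbf X$-measurable event $E_n$ of probability $1-o(1/n)$. First, $\sum_iw_iQ(X_i)=[Q]$ for all piecewise polynomials of degree less than $p$. Second,

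$$|nh'f_0w_i-w(X_i/h')|\le o(1)\,\mathbb 1\{|X_i|\le Th'\}\quad\text{for all }i.$$

Interior weights are defined in the same way. The bandwidth is $h$ unless stated otherwise.

By Bernstein's inequality, for any bounded, compactly supported $k$,

$$(nh')^{-1}\sum_ik(X_i/h')=f_0\int k+o(1)$$

outside an event whose probability is smaller than any power of $1/n$. Local polynomial weights therefore qualify, with $w$ the signed equivalent kernel. For a general $w$, start from $w(X_i/h')/(nh'\hat f_0)$, where $\hat f_0$ is the histogram estimate on the window. Then add the piecewise polynomial on the window that enforces the first condition. Its coefficients in the basis $S(X_i/h')$ are $o(1/(nh'))$.

After shrinking $E_n$, the following hold on $E_n$ for every piecewise smooth $H$:

$$\sum_iw_iH(X_i)-[H]=h'^p\int_{-T}^T\tilde w_n(t)H^{(p)}(h't)\,dt,\qquad \sup_t|\tilde w_n(t)-\tilde w(t)|=o(1),\tag{5}$$

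$$nh'\sum_{i:\,\pm X_i>0}w_i^2=f_0^{-1}\int_\pm w^2+o(1),\qquad \max_i|w_i|\le \frac C{nh'}.\tag{6}$$

Here $\tilde w_n$ is the sample analogue of $\tilde w$, and the identity in (5) is Taylor's formula. Uniformity in $t$ follows by applying Bernstein's inequality on a slowly refining grid and to the counts in its cells. The same statements hold for $v_i$ and smooth $H$, with $H(0)$ in place of $[H]$.

**Lemma A.1.** *Suppose that on $E_n$, before clipping, $h^{-p}(\hat\tau-\tau)=\mathsf b_n+\xi_n+r_n$, where:*

- *$\mathsf b_n$ is a function of $\mathbf X$ and the pilot sample, and $|\mathsf b_n|\le B$;*
- *given these, $\xi_n$ is a sum of independent centered terms with total variance at most $V+o(1)$, whose absolute moments of order $2+\delta$ sum to $o(1)$;*
- *$E[r_n^2\mathbb 1_{E_n}]\to0$.*

*Then $\hat\tau$ attains $(B,V)$.*

*Proof.* Clipping moves the estimate towards $\tau$ and makes the contribution of $E_n^c$ negligible. The MSE bound follows from $E[\mathsf b_n\xi_n\mathbb 1_{E_n}]=0$. By Lyapunov's theorem, every subsequential limit of the conditional laws of $\xi_n$ is centered normal with variance at most $V$. This gives both tail bounds. □

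In every application below, the moment condition follows from (6) and condition 4 of Definition 1.

**Proof of Proposition 1, upper bound.** By (3) and (5),

$$\big|h^{-p}(E[\hat\tau_P\mid\mathbf X]-\tau)-\beta_+c_+-\beta_-c_-\big|\le B_2+o(1).$$

The maximum of $|\beta_+c_++\beta_-c_-|$ over $\mathcal G$ is $B_3-B_2$. A variable with range $A$ has variance at most $A^2/4$, so the normalized conditional variance satisfies

$$h^{-2p}\sum_iw_i^2\big\{E[e_i^2\mid X_i]+\operatorname{Var}(\mu(X_i,Z_i)\mid X_i)\big\}\le V_2+o(1).\tag{7}$$

Apply Lemma A.1. □

## B Pilot Fits

Let $\pi_z=P(Z_i=z,|X_i|\le b)$. Consider a fit based on $m$ independent draws from the law of $(X_i,Y_i)$ given this event.

**Lemma B.1.** *(a) Conditionally on any running variables for which the fit succeeds, each $\hat\mu_{\pm,j}(z)$ has mean squared error at most $Cb$.*

*(b) There is a nonrandom set $\mathcal B$ of groups with $\sum_{z\in\mathcal B}|g_z^{(l)}(0)|\le Cb$ for $0\le l<p$. For $z\notin\mathcal B$, the fit fails with probability at most $Cb$, and $|g_z^{(l)}(0)|\le Cb^{-l-1}\pi_z$.*

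*Proof.* (a) The Taylor remainder of $\mu(\cdot,z)$ is at most $Cb^p$, and least squares projection does not increase its empirical norm. By the eigenvalue condition, the coefficient vector has mean squared error at most $Cb^{-1}(b^{2p}+1/m)$. Passing to the $j$-th derivative multiplies this by $Cb^{-2j}$, and $j\le p-1$.

(b) Let $T_z(u)$ be the Taylor polynomial of $g_z(bu)$ of degree $p-1$. Put

$$a_z=\max_{l<p}b^l|g_z^{(l)}(0)|,\qquad r_z=\sup_{|u|\le1}|g_z(bu)-T_z(u)|\le b^{p-1}\int_{-b}^b|g_z^{(p)}|.$$

Then $\sum_zr_z\le Cb^p$. By compactness there is $\kappa>0$, depending only on $p$, such that $\int_{-1}^1(y^\top S)^2|T_z|\ge\kappa a_z$ for all unit vectors $y$.

Let $\mathcal B=\{z:r_z\ge\kappa a_z/(4p)\}$. Then $\sum_{\mathcal B}a_z\le Cb^p$, which gives the first claim.

Now let $z\notin\mathcal B$. Since $g_z\ge0$, we have $g_z(bu)\ge|T_z(u)|-r_z$. Since also $|S|^2\le p$ on $[-1,1]$,

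$$\int_{-1}^1(y^\top S(u))^2g_z(bu)\,du\ge\kappa a_z/2,\qquad \int_{-1}^1g_z(bu)\,du\le Ca_z.$$

Hence $\pi_z\ge ba_z/C$, and the population Gram matrix has smallest eigenvalue at least $1/C$. By Chebyshev's inequality the fit fails with probability at most $C/m\le Cb$. □

## C The Augmented Stratified Estimator

**Proof of Proposition 2.**

*Step 1: unfitted groups are rare.* If $N$ is binomial$(n_0,\pi_z)$, then $P(N<m)\le mE[(N+1)^{-1}]\le m/(n_0\pi_z)$. Lemma B.1(b) gives

$$\sum_zg_z(0)P(z\notin F)\le Cb+\frac{CKm}{b^2n}\le Cb.$$

Since $h\le b$, it follows that

$$P(Z_i\notin F\mid\mathbf X)\le Cb\quad\text{whenever }|X_i|\le Th.\tag{8}$$

For $z\in F$, let $\epsilon_z=\max_{\pm,j}|\hat\mu_{\pm,j}(z)-\mu_{\pm,j}(z)|$. For $z\notin F$, let $\epsilon_z$ be this quantity for the group whose fit is borrowed, or zero if $F$ is empty. The set $F$ does not depend on pilot outcomes, so Lemma B.1(a) gives $E\epsilon_z^2\le Cb$ for every $z$.

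*Step 2: bias.* Put $R=\mu-\hat\mu$ and

$$H_0(x)=\sum_zg_z(x)\hat\tau_z,\qquad H_1(x)=\sum_{z\in F}g_z(x)R(x,z),\qquad H_2(x)=\sum_{z\notin F}g_z(x)R(x,z).$$

Given $\mathbf X$ and the pilot sample, (1) has mean $\sum_i\{v_iH_0(X_i)+w_iH_1(X_i)+w_i^\circ H_2(X_i)\}$. Moreover, $H_0(0)+[H_1]+[H_2]=\tau$ exactly.

If $F$ is nonempty, each $\hat\tau_z$ lies within $2\epsilon_z$ of a common interval of length $D_0$. If $F$ is empty, then $H_0=0$. Leibniz's rule therefore gives

$$|H_0^{(p)}|\le D_0L_p+\Delta,\qquad |H_1^{(p)}|\le M+\Delta,\qquad |H_2^{(p)}|\le C,$$

where $\Delta(x)=C|x|+C\sum_z\sum_{l=1}^p|g_z^{(l)}(x)|\epsilon_z$. By Minkowski's inequality, $(E\Delta(x)^2)^{1/2}\le C(|x|+\sqrt b)$.

Apply (5) to the three terms. The absolute conditional bias, divided by $h^p$, is at most

$$B_1+o(1)+C\int_{-T}^T\Delta(ht)\,dt+Cb^{p/2}.$$

Everything after $B_1$ tends to zero in mean square.

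*Step 3: noise.* Let $U_i$ be the summand in (1), and let $U_i^0=v_i\tau_{Z_i}+w_ie_i$. If $Z_i\in F$, then

$$|U_i-U_i^0|\le C(|v_i|+|w_i|)(\epsilon_{Z_i}+h).$$

Otherwise $|U_i-U_i^0|\le C(|v_i|+|w_i|+|w_i^\circ|)(1+|e_i|)$. By (6) and (8), on $E_n$,

$$\sum_iE[(U_i-U_i^0)^2\mid\mathbf X]\le Cb\sum_i\big(v_i^2+w_i^2+(w_i^\circ)^2\big)\le \frac{C\sqrt b}{nh}=o(h^{2p}).$$

The summands are independent given $\mathbf X$ and the pilot sample. After conditional centering, $\sum_iU_i$ may therefore be replaced by $\sum_iU_i^0$. Since $E[e_i\mid X_i,Z_i]=0$, the latter has normalized variance

$$h^{-2p}\sum_i\big\{w_i^2E[e_i^2\mid X_i]+v_i^2\operatorname{Var}(\tau_{Z_i}\mid X_i)\big\}\le V_1+o(1).\tag{9}$$

Lemma A.1 completes the proof. □

## D The Slope-Corrected Estimator

**Proof of Proposition 3.** By Appendix A and the compactness of $\mathcal G$, it suffices to show that $\hat c_\pm-c_\pm\to0$ in probability, uniformly over $\mathcal P_K$.

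Fix a side and $1\le j<p$. Put $l=p-j$, $\mu_z=\mu_{\pm,j}(z)$ and $W_z=\Omega_z\hat\mu_{\pm,j}(z)$. I show that

$$\sum_z\hat g_z^{(l)}W_z-\sum_zg_z^{(l)}(0)\mu_z\to0.$$

The batches exhaust the pilot sample with probability $o(1)$, so I may assume an unlimited supply. The $N_{z,a}$ are then independent Poisson variables with means $n_1\pi_z$. Attach to each pair $(z,a)$ an independent infinite sequence of draws, of which the first $N_{z,a}$ are seen. This shows that the fit is independent of $\Omega_z$, and that the $W_z$ are independent across groups.

*Step 1: the weights.* We have $q_0=1$ and $|q_k|\le(4\nu)^k/k!\le e^{4\nu}$. If $N$ is Poisson$(\lambda)$, summing the cosine series gives

$$Eq_N=\Psi(\lambda):=e^{-\lambda}\frac{\sin^2\sqrt{\nu\lambda}}{\nu\lambda},\qquad 0\le\Psi(\lambda)\le\min\Big\{1,\frac1{\nu\lambda}\Big\}.\tag{10}$$

From $\sum_kx^k/(k!)^2\le e^{2\sqrt x}$ we also get

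$$Eq_N^2\le\exp\big(4\nu-\lambda+4\sqrt{\nu\lambda}\big).\tag{11}$$

Finally, $|W_z|\le\Xi:=\bar C(2e^{4\nu})^m=n^{1/10+o(1)}$, because $m\le2(\log\log n)^{2p}$.

*Step 2: the main sample.* Write $\hat g_z^{(l)}=\sum_id_i\mathbb 1\{Z_i=z\}$. I work on an $\mathbf X$-measurable event of probability tending to one, on which

$$|d_i|\le \frac{C\,\mathbb 1\{|X_i|\le b\}}{nb^{l+1}},\qquad \sum_i|d_i|\le Cb^{-l}.$$

Let $\bar g_z=\sum_id_ig_z(X_i)$. The $d_i$ reproduce derivatives of polynomials, so with $r_z$ as in Lemma B.1,

$$\sum_z|\bar g_z-g_z^{(l)}(0)|\le Cb^{-l}\sum_zr_z\le Cb,\qquad E\bar g_z^2\le Cb^{-2p}(\pi_z^2+\pi_z/n).\tag{12}$$

Given $\mathbf X$ and the pilot sample, $\sum_id_iW_{Z_i}$ has mean $\sum_z\bar g_zW_z$ and variance at most $C\Xi^2/(nb^{2p})\to0$. It remains to show that $\sum_z\bar g_z(W_z-\mu_z)\to0$.

*Step 3: the mean.* We have $EW_z=(1-\Psi(n_1\pi_z))^mE\hat\mu_{\pm,j}(z)$. Hence $|EW_z-\mu_z|\le2\bar C$ for all $z$. For $z\notin\mathcal B$, Lemma B.1 gives the sharper bound $C\{\sqrt b+m\Psi(n_1\pi_z)\}$. By (10), (12) and Lemma B.1(b),

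$$\sum_z|\bar g_z||EW_z-\mu_z|\le C\sqrt b+\frac{Cb^{-p}mK}{\nu n_1}\le C\sqrt b+\frac{Cb^{-7p-1}K}{n\log n}\le C\sqrt b.$$

*Step 4: the fluctuation.* Consider $\sum_z\bar g_z(W_z-EW_z)$. By independence and (12), the groups with $\pi_z\le n^{-1/2}$ contribute a second moment of at most $C\Xi^2b^{-2p}n^{-1/2}\to0$.

For the other groups $n_1\pi_z\ge n^{1/3}$. Then (11) gives $Eq_N^2\le1/n$, and so $E(\Omega_z-1)^2\le Cm/\sqrt n$. The standard deviation of $W_z$ is thus at most $C$, and at most $C\sqrt b$ if $z\notin\mathcal B$. By Minkowski's inequality, (12) and Lemma B.1(b), these groups contribute a conditional standard deviation of at most $C\sqrt b$. □

## E Duality

Define three convex sets of perturbations, each with a jump $J$ and an information $I$.

The set $\mathcal C_1$ consists of pairs $(\zeta,\gamma)$, where $\zeta$ is piecewise smooth with $|\zeta^{(p)}|\le M$, and $\gamma$ is smooth with $|\gamma^{(p)}|\le L_p$. For these,

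$$J=[\zeta]+D_0\gamma(0),\qquad I=f_0\int(\zeta^2/\sigma^2+4\gamma^2).$$

The set $\mathcal C_3$ consists of piecewise smooth $\phi$ with $|\phi^{(p)}-c_\pm|\le M_\pm$ for some $(c_+,c_-)\in\mathcal G$. Its subset $\mathcal C_2$ has $c_\pm=0$. For both,

$$J=[\phi],\qquad I=f_0\sum_\pm\int_\pm\phi^2/s_\pm^2.$$

Throughout, $\chi$ is an infinitely differentiable function with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$. Let $\chi_T=\chi(\cdot/T)$. The next lemma is a version of Donoho's (1994) duality.

**Lemma E.1.** *For $t>0$, $\omega_j(t)$ is the supremum of $J$ over the elements of $\mathcal C_j$ with $I\le t^2$. The supremum is unchanged if the elements must have compact support.*

*Proof.* Write $\phi$ for a generic element. Associate with the kernels the functional $a(\phi)=\int w\zeta+D_0\int v\gamma$ if $j=1$, and $a(\phi)=\int w\phi$ otherwise. Its dual norm with respect to $\sqrt I$ is $\sqrt{V_j}$, and $\sup_{\mathcal C_j}(J-a)=B_j$. Hence $J\le B_j+\sqrt{IV_j}$, which gives one inequality.

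For the converse, restrict all functions to $[-T,T]$ with $T\ge1$, and use the Hilbert norm $\sqrt I$ on that interval. On any unit interval on one side of zero, Taylor's formula and the equivalence of norms on polynomials give

$$\sup|\phi^{(k)}|\le C\big(\|\phi\|_{L^2}+\sup|\phi^{(p)}|\big),\qquad k<p.\tag{13}$$

The concave function $\Gamma(y)=\sup\{J(\phi):\phi\in\mathcal C_j,\ \|\phi-y\|\le t\}$ is therefore bounded near zero. So it has a continuous supergradient $a$ at zero. For $\phi\in\mathcal C_j$ and $\|e\|\le t$, this means $J(\phi)\le\Gamma(0)+a(\phi)+a(e)$. Thus

$$\sup_{\mathcal C_j}(J-a)+t\|a\|\le\Gamma(0).$$

The set $\mathcal C_j$ contains the linear space of polynomials appearing in the kernel conditions, so $a=J$ on that space. Hence $a$ is represented by square-integrable kernels. Truncating them and restoring the moment conditions gives bounded kernels that are arbitrarily close in $L^2[-T,T]$. Both $B_j$ and $V_j$ are continuous in that norm, so $\omega_j(t)\le\Gamma(0)$.

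Take $\phi$ that nearly attains $\Gamma(0)$. By (13), its derivatives are bounded uniformly in $T$, so $(\chi_T\phi)^{(p)}=\chi_T\phi^{(p)}+O(1/T)$. For $j=3$, integrating $\phi^{(p)}$ over each half of the interval shows that $|c_\pm|\le M_\pm+O(1/T)$. Therefore $|\chi_T\phi^{(p)}-c_\pm|\le M_\pm+O(1/T)$.

In all three cases $\chi_T\phi/(1+C/T)$ is a compactly supported element of $\mathcal C_j$. It has $I\le t^2$ and jump $J(\phi)/(1+C/T)$. Let $T\to\infty$. □

## F Least Favorable Designs

For a function $\phi$, write $\phi_n(x)=h^p\phi(x/h)$. Fix $\eta\in(0,\frac12)$. In both constructions $Y=(1-\eta)Y'$. Given $X=x$, the variable $Y'$ takes two values that are symmetric about zero and common to all groups. The pooled law is then determined by the pooled mean.

### F.I Two Groups

Take a compactly supported $(\zeta,\gamma)\in\mathcal C_1$. Choose $a_-\in\{A_0,-A_0\}$ and set $a_+=a_-+D_0$. For $\theta\in[-1,1]$ and $z\in\{-1,1\}$, define $P_\theta$ by

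$$g_z(x)=\tfrac12+z\theta\gamma_n(x),\qquad E[Y'\mid x,z]=\theta\zeta_n(x)+za_\pm/2,\qquad Y'^2=\sigma^2+a_\pm^2/4.\tag{14}$$

The conditional variance of $Y'$ is $\sigma^2+o(1)$, and the derivatives of $\zeta_n$ and $\gamma_n$ of order below $p$ are $o(1)$. Hence $P_\theta\in\mathcal P_2$. The pooled mean of $Y'$ is $\theta(\zeta_n+a_\pm\gamma_n)$, and $\tau=(1-\eta)\theta h^pJ$.

The Fisher information at $\theta=0$ of $n$ labeled observations tends to $I$. That of $n$ unlabeled observations tends to

$$\bar I=f_0\int\frac{(\zeta+a_\pm\gamma)^2}{\sigma^2+a_\pm^2/4}=I-f_0\int\frac{\{a_\pm\zeta/(2\sigma)-2\sigma\gamma\}^2}{\sigma^2+a_\pm^2/4}.\tag{15}$$

The likelihood ratio of one observation is a product of at most two factors that are affine in $\theta$. Each factor is $1+O(h^p)$ and equals one outside an event of probability $O(h)$. Expanding the logarithm shows that both experiments are locally asymptotically normal (LAN), with these informations.

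**Lemma F.1.** *If $\phi\in\mathcal C_2$ has compact support and $0<\kappa<1$, then $\kappa\phi=\zeta+A_\pm\gamma$ for some compactly supported $(\zeta,\gamma)\in\mathcal C_1$.*

*Proof.* Let $Q$ be the piecewise Taylor polynomial of $\kappa\phi$ at zero, of degree $p-1$. Set

$$\psi=(\kappa\phi-Q\chi_T)/M_\pm,\qquad \gamma=L_p\psi,\qquad \zeta=Q\chi_T+M\psi.$$

The one-sided derivatives of $\psi$ of order below $p$ vanish at zero, so $\psi$ is smooth. Since $(Q\chi_T)^{(p)}=O(1/T)$, the derivative bounds hold for large $T$. □

### F.II Groups with Different Slopes

Take any $\phi\in\mathcal C_3$, with constants $c_\pm$ and piecewise Taylor polynomial $Q$ of degree $p-1$. Put

$$\psi(x)=\big\{\phi_n(x)-Q_n(x)-c_\pm x^p/p!\big\}/M_\pm.$$

This function is smooth, $|\psi^{(p)}|\le1$, and its derivatives of order below $p$ vanish at zero. Let $a_{\pm,0}=A_\pm$, and for $1\le j<p$ let

$$a_{-,j}=A_jc_-/G_A,\qquad a_{+,j}=a_{-,j}+D_j(c_+-c_-)/G_D.$$

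Index $2^p$ groups by $z=(z_0,\dots,z_{p-1})\in\{-1,1\}^p$, and define

$$\begin{aligned}
g_z(x)&=2^{-p}\Big\{1+2z_0L_p\psi(x)+2\sum_{j=1}^{p-1}z_jL_{p-j}\frac{x^{p-j}}{(p-j)!}\Big\},\\
E[Y'\mid x,z]&=Q_n(x)+M\psi(x)+\frac12\sum_{j=0}^{p-1}z_ja_{\pm,j}\frac{x^j}{j!}.
\end{aligned}\tag{16}$$

The pooled mean of $Y'$ is exactly $Q_n+M_\pm\psi+c_\pm x^p/p!=\phi_n$.

On $[-1,1]$, $Q_n$ and its derivatives are $O(h)$. Hence there is $C_0$, depending only on the constants in Definition 1, such that

$$\big|E[Y'\mid x,z]^2-A_\pm^2/4\big|\le C_0|x|+O(h).$$

Choose $\rho_0\le1$ with $2\sum_{j=1}^pL_j\rho_0^j/j!\le1$ and $4C_0\rho_0\le\sigma^2$, and let $\rho\le\rho_0$. The shares are then nonnegative. Set $Y'^2=s_\pm^2-C_0|x|$. The implied conditional variance lies between $\sigma^2/2-O(h)$ and $\sigma^2+O(h)$, so this defines a valid law.

Call this law $P^+$, and let $P^-$ be its image under $Y\mapsto-Y$. I use two properties.

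First, *every mixture of copies of $P^+$ and $P^-$ on disjoint labels, with at most $K$ labels in total, belongs to $\mathcal P_K$.* Such mixing preserves conditions 1, 2 and 4 of Definition 1. The oscillations in condition 3 are at most $(1-\eta)(A_j+O(h))$ and $(1-\eta)(D_j+O(h))$.

Second, let $\bar P_\theta$ be the pooled law of $\frac{1+\theta}2P^++\frac{1-\theta}2P^-$. Under it, $Y'$ has conditional mean $\theta\phi_n$, and $\tau=(1-\eta)\theta h^p[\phi]$. If $\phi$ has compact support, then $n$ draws from $\bar P_\theta$ form a LAN experiment with information $I(\phi)$.

### F.III Proof of Proposition 1, Lower Bounds

Take a function whose $p$-th derivative is $(1-\eta)M_\pm\operatorname{sign}\tilde w$. It is polynomial on each side beyond the support of $\tilde w$. Multiplying it by $\chi_T$ with large $T$ therefore gives a compactly supported element of $\mathcal C_2$.

Apply Lemma F.1 with $\kappa=1-\eta$, and use (14) with $a_\pm=A_\pm$ and $\theta=1$. By (5) and (6), $h^{-p}(\hat\tau_P-\tau)$ is asymptotically normal with mean $(1-\eta)^3B_2$ and variance $(1-\eta)^2V_2$. Fatou's lemma and $\eta\to0$ give the first bound.

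For the second, use (16) with $\phi^{(p)}=c_\pm+M_\pm\operatorname{sign}\tilde w$, where $(c_+,c_-)$ maximizes $\beta_+c_++\beta_-c_-$ over $\mathcal G$. The limiting mean is $(1-\eta)B_3$ and the limiting variance is $(1-\eta)^2V_3$. Conclude in the same way. □

## G Hiding the Labels

Say that a pair $(J,I)$ with $J>0$ is *embedded* if there are priors $\Pi_{n,\theta}$ on $\mathcal P_K$, for $\theta\in[-1,1]$, with two properties.

1. Under $\Pi_{n,\theta}$, $h^{-p}\tau\to\theta J$ in probability.
2. Up to $o(1)$ in total variation, the marginal law of the sample can be simulated, without knowing $\theta$, from a LAN experiment with information $I$.

**Lemma G.1.** *If $(J,I)$ is embedded, then $\liminf_n\mathcal R_n^*\ge0.8J^2/(1+I)$. If it is embedded along a subsequence and $I<t_\alpha^2$, then $\ell^*\ge J$.*

*Proof.* Suppose $\ell<J$ is an honest half-length for $\hat\tau$. The sign of $\hat\tau$ then tests $\theta=-1$ against $\theta=1$ with total error probability at most $\alpha+o(1)$. By LAN and the Neyman–Pearson lemma, this total is at least $2\Phi(-\sqrt I)-o(1)$. That is a contradiction when $I<t_\alpha^2$.

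For the MSE, clip $h^{-p}\hat\tau$ to $[-J,J]$. Its risk as an estimator of $\theta J$ exceeds the normalized Bayes risk of $\hat\tau$ by at most $o(1)$. The loss is now bounded, so the total variation error is negligible. Two published results finish the proof.

- When experiments converge weakly, and the loss is bounded and continuous on a compact action space, the limit inferior of the maximum risk is at least the minimax risk of the limit experiment (Le Cam 1986, Chapter 7). This remains true if the maximum is taken over finite parameter sets that are enlarged after the limit. Here the limit experiment is $N(\theta\sqrt I,1)$.
- The minimax MSE for a mean in $[-t,t]$, observed with standard normal noise, is at least $0.8\,t^2/(1+t^2)$ (Donoho et al. 1990). □

### G.I The Threshold at $n$

**Lemma G.2.** *Let $K'=\lfloor K/2\rfloor$, and let $\lambda=0$ or $0<\lambda<\liminf_ne^{-n/K'}$. In the setting of Appendix F.I, the pair $\big((1-\eta)J,\ \lambda\bar I+(1-\lambda)I\big)$ is embedded.*

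*Proof.* Divide the population into $K'$ blocks of equal mass, each a copy of $P_\theta$ with its own two labels. Swap the two labels in each block independently with probability one half. Every resulting law is in $\mathcal P_K$ and has the same $\tau$ as $P_\theta$.

The block indices do not depend on $\theta$. If an observation is alone in its block, its label within the block is uniform and independent of all other data. It can therefore be simulated from an unlabeled draw.

The number of such observations has mean $n(1-1/K')^{n-1}$. Its variance is $O(n)$ by the Efron–Stein inequality. So it is at least $\lfloor\lambda n\rfloor$ with probability tending to one. On that event the sample can be simulated from $\lfloor\lambda n\rfloor$ unlabeled and $n-\lfloor\lambda n\rfloor$ labeled draws from $P_\theta$. □

### G.II The Threshold at $n\log n$

The laws $P^+$ and $P^-$ can be far apart when labels are observed. A few blocks with repeated observations could then reveal $\theta$. I add larger blocks of negligible total mass, with signs chosen to cancel this information.

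**Lemma G.3.** *Let $\rho\le\rho_0$ and $K/(n\log n)\to\infty$. For any compactly supported $\phi\in\mathcal C_3$ with $[\phi]>0$, the pair $\big((1-\eta)[\phi],\ (1+2\eta)I(\phi)\big)$ is embedded.*

*Proof.* *Step 1: moment matching.* Put

$$K'=\lfloor K/2^p\rfloor,\quad n'=(1+\eta)n,\quad d=\lceil2\log n\rceil,\quad \lambda_0=\frac{2n'}{K'},\quad \lambda_l=\frac{l^2}{20d}\ \ (1\le l\le d).$$

Then $\lambda_0d\to0$, so $\lambda_0<\lambda_1$. Let $\mathcal L_1,\dots,\mathcal L_d$ be the Lagrange basis for the nodes $\lambda_1,\dots,\lambda_d$. Set $y_0=1$ and $y_l=-(\lambda_0/\lambda_l)\mathcal L_l(\lambda_0)$. Interpolating $\lambda^{k-1}$ at $\lambda_0$ gives

$$\sum_{l=0}^dy_l\lambda_l^k=0,\qquad 1\le k\le d.\tag{17}$$

Moreover,

$$|\mathcal L_l(\lambda_0)|\le\prod_{1\le k\le d,\ k\ne l}\frac{k^2}{|k^2-l^2|}=\frac{2(d!)^2}{(d-l)!\,(d+l)!}\le2.$$

Hence $\varepsilon_n:=\sum_{l\ge1}|y_l|\le40\lambda_0d\sum_{l\ge1}l^{-2}\to0$.

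*Step 2: the priors.* Generate $K'$ independent blocks. A block has size $\Lambda=\lambda_l$ with probability $n'|y_l|/(K'\lambda_l)$, for $0\le l\le d$. These probabilities sum to at most $(1+\varepsilon_n)/2$. With the remaining probability the block has size zero.

A block of size $\lambda_l$ receives a sign $\Sigma\in\{-1,1\}$ with mean $\theta\operatorname{sign}(y_l)$. It is a copy of $P^\Sigma$ whose $2^p$ labels are permuted uniformly at random. Mix the blocks in proportion to their sizes, and use $P^+$ if all sizes are zero. By Appendix F.II, the result lies in $\mathcal P_K$.

The sums $\sum\Lambda$ and $\sum\Lambda\Sigma$ over blocks have means $n'(1+\varepsilon_n)$ and $\theta n'(1+O(\varepsilon_n))$. Both have variance $O(n\log n)$. Therefore, in probability,

$$h^{-p}\tau=(1-\eta)[\phi]\,\frac{\sum\Lambda\Sigma}{\sum\Lambda}\to(1-\eta)\theta[\phi].$$

*Step 3: Poisson sampling.* Draw $N\sim\text{Poisson}(\Lambda)$ observations from each block. With probability tending to one, their total number lies between $n$ and $(1+2\eta)n$. Ordering them at random and keeping the first $n$ yields an i.i.d. sample from the mixture. It thus suffices to simulate the Poisson sample.

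For $k\ge1$ we have $P(N=k,\Sigma=\pm1)=\frac12(u_k\pm\theta u_k')$. Here $u_k=P(N=k)$ does not depend on $\theta$, and

$$u_k'=\frac{n'}{K'}\sum_{l=0}^dy_l\,e^{-\lambda_l}\frac{\lambda_l^{k-1}}{k!},\qquad |u_k'|\le u_k.$$

For $k\ge2$, expand the exponential. Only positive powers of $\lambda_l$ occur, and those up to order $d$ cancel by (17). Since $2\lambda_d=d/10$,

$$K'\sum_{k\ge2}|u_k'|\le n'(1+\varepsilon_n)\sum_{i>d}\frac{(2\lambda_d)^i}{i!}\le Cn\sum_{i>d}(e/10)^i=O(1/n).$$

At a total variation cost of $O(1/n)$, the signs of all blocks with $N\ge2$ can therefore be replaced by fair coins.

*Step 4: simulation.* After this replacement, the counts and all data from blocks with $N\ge2$ can be generated without knowing $\theta$. In a block with $N=1$, the label is uniform and independent of $(X,Y)$, and $(X,Y)$ has law $\bar P_{\theta u_1'/u_1}$. To simulate it, take a draw from $\bar P_\theta$ and reverse the sign of $Y$ with probability $(1-u_1'/u_1)/2$.

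With probability tending to one, at most $(1+2\eta)n$ such draws are needed. That many draws form a LAN experiment with information $(1+2\eta)I(\phi)$. □

## H Proofs of the Main Theorems

**Proof of Theorem 4.** Both choices of $v$ are interior kernels. For the first, $\|\tilde v\|_1=\int_+|\tilde w|$ and $\|v\|_2^2=\int_+w^2$. The stated relations follow from $A_+^2-D_0^2\ge A_0^2$.

For the second, $\|\tilde v\|_1=\|\tilde w\|_1/2$ and $\|v\|_2^2=\|w\|_2^2/4$. Since $w$ is odd, this gives the same bias difference, and

$$V_2-V_1=\frac{(2A_0+D_0)^2\|w\|_2^2}{16f_0}.$$

Propositions 1 and 2 now give (a). Propositions 1 and 3 give (b), because $B_3>B_2$ when $p\ge2$ and $\beta_+\ne0$. □

**Proof of Theorem 5.** All upper bounds follow from Propositions 1–3 by taking infima over kernels.

*Lower bounds.* Take a compactly supported element of $\mathcal C_j$ with jump $J>0$ and information $I$. Pairs arbitrarily close to $(J,I)$ are embedded in each case.

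- For $j=1$ and any $K$, use Lemma G.2 with $\lambda=0$.
- For $j=2$ and $K/n\to\infty$, use Lemma F.1 with $\kappa$ near one, and take $a_\pm=A_\pm$. The resulting pair has jump $\kappa J$, unlabeled information $\kappa^2I$, and finite labeled information. Then use Lemma G.2 with $\lambda$ near one.
- For $j=3$ and $K/(n\log n)\to\infty$, use Lemma G.3.
- For $j=3$ without labels, use the mixtures $\frac{1+\theta}2P^++\frac{1-\theta}2P^-$, which have $2^{p+1}$ groups.

Lemmas E.1 and G.1 give $\ell^*\ge\omega_j(t)$ for all $t<t_\alpha$. They also give $\liminf_n\mathcal R_n^*\ge0.8\,\omega_j(t)^2/(1+t^2)$ for all $t>0$. By (4), these are the required bounds.

*Necessity in (a).* If $K/n\not\to0$, Lemma G.2 applies along a subsequence with some $\lambda>0$. The two choices of $a_-$ give two distinct values of $a_\pm$ on each side of the cutoff. The two corresponding integrands in the last term of (15) therefore sum to a positive definite quadratic form in $(\zeta,\gamma)$.

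Hence there is $\kappa\in(0,1)$, independent of $(\zeta,\gamma)$, such that one of the two choices gives $\bar I\le(1-\kappa)I$. Lemmas E.1 and G.1 yield

$$\ell^*\ge\omega_1\big(t_\alpha/\sqrt{1-\lambda\kappa}\big)>\omega_1(t_\alpha).$$

The strict inequality uses (4) and $\omega_1>0$, which follows from Lemma E.1.

*Part (d).* With the first choice of $v$ in Theorem 4, every $w$ satisfies

$$B_1\le\Big(1-\frac{A_0L_p}{M_+}\Big)B_2,\qquad V_1\le\Big(1-\frac{A_0^2}{4s_+^2}\Big)V_2.$$

So $\omega_1<\omega_2$. Also $B_2\le B_3$, with equality when $p=1$.

Now let $p=2$. For $c\in[0,1]$ define

$$\mathsf k(c)=\sup\Big\{\phi(0):\ |\phi''-c|\le1\text{ on }[0,\infty),\ \int_0^\infty\phi^2\le1\Big\}.$$

The constraints are jointly convex in $(\phi,c)$, so $\mathsf k$ is concave.

The one-sided kernel $4-6u$ on $[0,1]$ has squared norm $4$ and $\tilde w(t)=-t(1-t)^2$. Rescaling it to $[0,2]$ gives $\mathsf k(0)\le\frac13+\sqrt2<1.75$. The function $(5^{1/5}-u)_+^2$ gives $\mathsf k(1)\ge5^{2/5}>1.9$. By concavity, $\mathsf k(c)>\mathsf k(0)$ for every $c\in(0,1]$.

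Lemma E.1 and rescaling give

$$\omega_2(t)=\max_{t_\pm\ge0,\ t_+^2+t_-^2=t^2}\ \sum_\pm\mathsf k(0)\,M_\pm^{1/5}\big(s_\pm t_\pm/\sqrt{f_0}\big)^{4/5},$$

and the maximizer has $t_+>0$. The class $\mathcal C_3$ permits $(c_+,c_-)=(cM_+,0)$ with $c=\min\{1,G_D/M_+\}>0$. This replaces $\mathsf k(0)$ by $\mathsf k(c)$ in the term for the right side, so $\omega_3(t)>\omega_2(t)$. The claims about $R_j$ follow from (4). □
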